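# A SHORT REGRET ANALYSIS OF GAP-UCB FOR DYNAMIC LLMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GAP-UCB selects among language models that improve with use by fitting saturation curves with nonlinear least squares. Its regret is at most $O(\sqrt{KT\log(MKT)})+\Gamma(T)$ for $K$ models, $M$ curve families and horizon $T$, where $\Gamma(T)$ reflects the speed of saturation. We give a short, self-contained proof, keeping the algorithm, its confidence radius and every coefficient of $\Gamma(T)$. In the exponential, polynomial and hyperbolic families, each decay shape is a convex combination of truncations of the slowest one. Hoeffding's inequality in $Mn+1$ fixed directions therefore controls every possible fit to $n$ observations, without parameter nets, Lipschitz constants or discretization errors. A short replacement for this step covers arbitrary saturation libraries. We also derive the regret guarantee of the budget-balanced mechanism iGAP-UCB.

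## 1 INTRODUCTION

A platform that fine-tunes large language models (LLMs) on user interactions changes a model's quality each time that model is chosen. Anonymous (2027) models this process as a stochastic rising bandit (Metelli et al., 2022) whose reward curves lie in a known library. The main theorem of that work, Theorem 3.3, bounds the regret of an optimistic algorithm called GAP-UCB. Its Theorem 4.4 transfers the bound to myopic users through a payment mechanism.

The difficult step is the confidence bound. The fitted curve is selected from a continuum and depends on the noise, so concentration for one fixed curve is insufficient. The standard remedy is to cover the class by a finite net and bound the error of moving to that net (van de Geer, 2000; Russo & Van Roy, 2013). We replace this approximation with an exact identity, summation by parts. Our contributions are the following.

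- In Section 3, we obtain the confidence bound from a union bound and one factorization. The resulting radius is smaller than the original and contains no unspecified constants.
- We deduce the full regret theorem with explicit constants. It holds for every library of increasing, saturating curves, with no smoothness in the parameters.
- In Section 4, we recover the iGAP-UCB guarantee by inspecting the budget in a single round.

Appendix A discusses earlier work. Appendix B proves the main theorem for the three families of Anonymous (2027), and Appendix C extends it to arbitrary libraries. Appendix D proves the consequences. The version of that paper available to us omits its appendices, so our comparison of methods rests on its main text and on the standard covering argument.

## 2 PROBLEM FORMULATION

The model and both algorithms are due to Anonymous (2027).

### 2.1 System Model

There are $K$ models and $T\ge K$ rounds. We take $T\ge2$, since otherwise the regret is zero. Let $N_{i,t}$ count the selections of model $i$ before round $t$. Selecting $I_t$ yields
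$$y_t=r_{I_t}(N_{I_t,t})+\eta_t,$$
where $r_i(n)\in(0,1]$. The noise is i.i.d. and $\sigma$-sub-Gaussian, meaning $\mathbb E e^{\lambda\eta_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, with $\sigma>0$.

As usual, we draw an independent noise sequence for each model in advance, which leaves the law of the process unchanged (Lattimore & Szepesvári, 2020, Section 4.6). The successive observations of model $i$ are then $\tilde y_{i,s}=r_i(s)+\eta_{i,s}$ for $s\ge0$.

### 2.2 Dynamic Reward Model

A *shape* is a non-increasing sequence $h$ with $h(0)=1$ and $h(s)\to0$. A *saturation library* is a set
$$\mathcal F=\{c(1-h_{m,a}):m\in[M],\ (c,a)\in\Theta_m\},$$
where each $h_{m,a}$ is a shape and $0<c\le c_{\max}$. Model $i$ has reward curve $r_i=\mu_i+f_i$, with $\mu_i$ known and $f_i=c_i(1-h_i)\in\mathcal F$ unknown.

The *standard library* consists of the exponential, polynomial and hyperbolic families
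$$h_{m,a}(s)=e^{-as},\qquad (s+1)^{-a},\qquad (as+1)^{-1},\tag{1}$$
with $a\in[a_{m,\min},a_{m,\max}]$ and $a_{m,\min}>0$.

### 2.3 Platform Regret

Let $i^*$ maximize $\sum_{t=1}^T r_i(t-1)$. The regret of a policy $\pi$ is
$$R_\pi(T)=\mathbb E\sum_{t=1}^T\big[r_{i^*}(t-1)-r_{I_t}(N_{I_t,t})\big].$$

## 3 PLATFORM-CONTROLLED SELECTION: GAP-UCB

### 3.1 Main Ideas

Two library curves differ by a constant, the gap between their saturation levels, plus a transient with a known envelope. It is therefore enough to estimate the saturation level. The family and the speed parameter need not be recovered.

Least squares estimates this level accurately if the noise correlates weakly with the constant sequence and with every shape. Correlation is linear, so it suffices to test sequences whose convex hull contains the shapes. For a family in Eq. (1), observed at $n$ points, the $n$ truncations of its slowest shape have this property.

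### 3.2 The GAP-UCB Algorithm

From $n\ge1$ observations of model $i$, the platform computes
$$\widehat f_{i,n}\in\arg\min_{f\in\mathcal F}\sum_{s<n}\big[\tilde y_{i,s}-\mu_i-f(s)\big]^2,\qquad \widehat r_i^{(n)}=\mu_i+\widehat f_{i,n}.\tag{2}$$
The algorithm presupposes that a minimizer exists, and any measurable choice is allowed. Write $\widehat r_{i,t}=\widehat r_i^{(N_{i,t})}$. For $\delta\in(0,1)$, set
$$b_s=\sup_{m,a}h_{m,a}(s),\qquad u_n=2c_{\max}\Big(\frac1n\sum_{s<n}b_s^2\Big)^{1/2},$$
$$A_n=2\sigma\sqrt{\frac{2\log(4Mn/\delta)+C_0}{n}},\qquad B_n=M_J\Big(\frac{A_n}{\sqrt n}+\frac{2\sigma\sqrt{2\log(2/\delta)}}{n}\Big).$$
Here $C_0$ and $M_J$ are the constants in the original radius. Our results hold for all $C_0,M_J\ge0$.

GAP-UCB first selects each model once. In each round $t>K$, it selects $I_t=i_t$, where
$$i_t\in\arg\max_i\{\widehat r_{i,t}(t-1)+\beta_{i,t}\},\tag{3}$$
$$\beta_{i,t}=u_{N_{i,t}}+\max\big\{2A_{N_{i,t}},\,2\sqrt{B_{N_{i,t}}}\big\}+2c_{\max}b_{t-1}.$$

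### 3.3 Regret Analysis

**Proposition 3.1 (Reward Concentration).** *Fix a saturation library, a model $i$ and $n\ge1$. With probability at least $1-\delta$, simultaneously for all $s\ge0$,*
$$|\widehat r_i^{(n)}(s)-r_i(s)|\le u_n+2A_n+c_{\max}b_s.$$

**Definition 3.2 (Growth Terms).** For $f=c(1-h)\in\mathcal F$, let
$$G_f(N)=\sum_{n<N}\sum_{s>n}\big[f(s)-f(s-1)\big]=\sum_{n<N}c\,h(n).$$
Fix $C>0$ and a concave, non-decreasing $G_{\max}$ with $G_f\le CG_{\max}$ for all $f\in\mathcal F$. Set
$$\Gamma(T)=KC\,G_{\max}(T/K)+2\sum_{t=K+1}^Tu_{N_{I_t,t}}+4c_{\max}\sum_{t=K+1}^Tb_{t-1}.$$

**Theorem 3.3 (Regret of GAP-UCB).** *Let $\delta=1/(KT^2)$ and $\Lambda=4\sigma\sqrt{2\log(4MKT^3)+C_0}+M_J$. For every saturation library,*
$$R_{\text{GAP-UCB}}(T)\le K+1+4\Lambda\sqrt{KT}+\mathbb E\Gamma(T)=O\big(\sqrt{KT\log(MKT)}\big)+\mathbb E\Gamma(T).$$

**Remark 3.4.** This is Theorem 3.3 of Anonymous (2027). We write $\mathbb E\Gamma(T)$ because $\Gamma(T)$ depends on the random selections. The proof also bounds the regret before expectation by $K+4\Lambda\sqrt{KT}+\Gamma(T)$ with probability at least $1-1/T$. Since $C_0=M_J=0$ is allowed, the algorithm can be run without computing either constant.

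**Corollary 3.5 (Standard Library).** *Let $\alpha=\min\{1,a_{\mathrm{poly},\min}\}$. For the library in Eq. (1),*
$$R_{\text{GAP-UCB}}(T)=\begin{cases}O\big(\sqrt{KT\log(MKT)}+K(1+\log(T/K))+\log T\big),&\alpha=1,\\[2pt] O\big(\sqrt{KT\log(MKT)}+K^\alpha T^{1-\alpha}\big),&\alpha<1.\end{cases}$$

## 4 USER-DRIVEN SELECTION: iGAP-UCB

### 4.1 The Mechanism

The mechanism starts after the same $K$ initial selections, with budget $W_K=0$. In round $t>K$, the platform recommends $i_t$ from Eq. (3), while the user prefers $j_t\in\arg\max_j\widehat r_{j,t}(N_{j,t})$. Given a fee cap $p\in(0,1]$, the fee and the required compensation are
$$p_t=\min\{p,\widehat r_{j_t,t}(N_{j_t,t})\},\qquad q_t=\widehat r_{j_t,t}(N_{j_t,t})-\widehat r_{i_t,t}(N_{i_t,t}).$$

The round is *funded* if $W_{t-1}+p_t\ge q_t$. In that case the user receives $q_t$ and selects $I_t=i_t$, and $W_t=W_{t-1}+p_t-q_t$. Otherwise it is a *deficit round*, in which $I_t=j_t$ and $W_t=W_{t-1}+p_t$. The budget is nonnegative by construction.

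### 4.2 Regret Guarantee

**Theorem 4.1 (Regret of iGAP-UCB).** *In the setting of Theorem 3.3, with $\Gamma(T)$ evaluated along the selections of iGAP-UCB,*
$$R_{\text{iGAP-UCB}}(T)\le K+1+\frac{1+c_{\max}}p+\Big(1+\frac1p\Big)\big(4\Lambda\sqrt{KT}+\mathbb E\Gamma(T)\big).$$

This gives Theorem 4.4 of Anonymous (2027) with explicit constants.

## 5 CONCLUSION

The guarantees for GAP-UCB and iGAP-UCB follow from monotonicity and a known envelope on the transients. Summation by parts reduces uniform control of the fitted curves to bounds on partial sums of the noise. After that reduction, the analysis is an ordinary UCB argument.

## A RELATED WORK

**Rising bandits.** Heidari et al. (2016) study deterministic improving arms, and Metelli et al. (2022) treat noisy ones by comparing them at a common future pull count. Cella et al. (2021) estimate polynomial learning curves with a known exponent. The radius, the term $\Gamma(T)$ and the split into estimation cost and delayed adaptation come from Anonymous (2027), the only analysis of GAP-UCB we know. Our passage from confidence to regret is the standard optimism argument (Auer et al., 2002; Lattimore & Szepesvári, 2020).

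**Least squares.** We begin with the classical basic inequality for least squares (van de Geer, 2000). A covering proof would then establish Lipschitz dependence on the parameters, build and count a net, and control the noise against the rounding error. Russo & Van Roy (2013) give a general bandit confidence bound based on covers. The terms $C_0$, $M_J$ and $B_n$ suggest that Anonymous (2027) takes this route. In our proof, the identity (5) replaces all three steps.

**Monotone sequences.** Identity (5) is Abel's classical summation formula. Controlling monotone fits through partial sums is familiar in isotonic regression, as is the logarithmic complexity of the monotone cone (Zhang, 2002; Chatterjee et al., 2015; Bellec, 2018). Dyadic blocking also appears there (Gao et al., 2020). Appendix C is an elementary instance of these ideas, with constants small enough for the prescribed radius. Our contribution is their application to the GAP-UCB fit, in particular the reduction to truncations of the slowest shape.

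**Compensation.** Wang & Huang (2018) observe that the compensation needed to implement UCB is at most the confidence radius. Appendix D.2 adapts this observation to rising rewards. The separation into funded and deficit rounds follows Anonymous (2027).

## B PROOF OF THE MAIN THEOREM

### B.1 Noise Bound

Fix $i$ and $n$. Abbreviate $\eta_s=\eta_{i,s}$, $A=A_n$ and $u=u_n$, and write the true curve as $f_i=f=c(1-h)$. Put
$$\langle v,w\rangle=\frac1n\sum_{s<n}v_sw_s,\qquad \|v\|^2=\langle v,v\rangle,$$
so that $u=2c_{\max}\|b\|$. For a fixed sequence $v$, the variable $\langle\eta,v\rangle$ is $(\sigma\|v\|/\sqrt n)$-sub-Gaussian. Hoeffding's inequality gives
$$\Pr\big(\langle\eta,v\rangle>\tfrac A2\|v\|\big)\le e^{-nA^2/(8\sigma^2)}\le\frac{\delta}{4Mn}.\tag{4}$$

**Lemma B.1.** *With probability at least $1-\delta$, every $f'=c'(1-h')\in\mathcal F$ satisfies*
$$\langle\eta,f'-f\rangle\le\tfrac34A\big(|c'-c|+u\big).$$

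*Proof for the standard library.* For $m\in[M]$ and $1\le k\le n$, let
$$g_{m,k}(s)=h_{m,a_{m,\min}}(s)\,\mathbf 1\{s<k\}.$$
Apply Eq. (4) to the constant sequences $\pm\mathbf 1$ and to all $\pm g_{m,k}$. These are $2(Mn+1)\le4Mn$ sequences. Hence, with probability at least $1-\delta$,
$$|\langle\eta,\mathbf 1\rangle|\le\tfrac A2\qquad\text{and}\qquad|\langle\eta,g_{m,k}\rangle|\le\tfrac A2\|b\|\quad\text{for all }m,k.$$

Take any shape $h_{m,a}$ and let $a_0=a_{m,\min}$. The ratio $v_s=h_{m,a}(s)/h_{m,a_0}(s)$ equals
$$e^{-(a-a_0)s},\qquad(s+1)^{-(a-a_0)},\qquad\text{or}\qquad\frac{a_0s+1}{as+1}.$$
In each case it is positive and non-increasing, with $v_0=1$. After resetting $v_n=0$, telescoping gives
$$v_s=\sum_{k=1}^n(v_{k-1}-v_k)\,\mathbf 1\{s<k\}\qquad(s<n).\tag{5}$$
The coefficients are nonnegative and sum to $v_0=1$. Multiplying by $h_{m,a_0}(s)$ expresses $h_{m,a}$, on $\{0,\dots,n-1\}$, as a convex combination of the $g_{m,k}$. Thus $|\langle\eta,h_{m,a}\rangle|\le\frac A2\|b\|$ for every shape in the library.

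Since $f'-f=(c'-c)\mathbf 1+ch-c'h'$, we obtain
$$\langle\eta,f'-f\rangle\le\tfrac A2\big(|c'-c|+2c_{\max}\|b\|\big)=\tfrac A2\big(|c'-c|+u\big).\qquad\square$$

The constant $3/4$ in the statement leaves room for arbitrary libraries, which Appendix C treats. The rest of this appendix makes no use of Eq. (1).

### B.2 Proof of Proposition 3.1

Work on the event of Lemma B.1. Write the fit as $\widehat f=\widehat c(1-\widehat h)$ and its error as
$$d=\widehat f-f=\Delta\mathbf 1-e,\qquad\Delta=\widehat c-c,\qquad e=\widehat c\,\widehat h-ch.$$
Both $\widehat c\,\widehat h(s)$ and $ch(s)$ lie in $[0,c_{\max}b_s]$. Therefore $|e_s|\le c_{\max}b_s$ and $\|e\|\le u/2$.

The true curve is feasible in Eq. (2), so $\|\eta-d\|^2\le\|\eta\|^2$. Expanding the square and using the lemma,
$$\|d\|^2\le2\langle\eta,d\rangle\le\tfrac32A(|\Delta|+u).$$
The inequality $(x+y)^2\le\frac43x^2+4y^2$ now gives
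$$\Delta^2=\|d+e\|^2\le\tfrac43\|d\|^2+4\|e\|^2\le2A(|\Delta|+u)+u^2.$$
Subtract $u^2$ and divide by $|\Delta|+u>0$ to get $|\Delta|-u\le2A$. For every $s\ge0$, it follows that
$$|d_s|\le|\Delta|+|e_s|\le u+2A+c_{\max}b_s.\qquad\square$$

### B.3 Proof of Theorem 3.3

Let $\mathcal E$ be the event that Proposition 3.1 holds for all $i\in[K]$ and $1\le n\le T$. Then $\Pr(\mathcal E^c)\le KT\delta=1/T$. A round costs at most one, so $\mathcal E^c$ and the first $K$ rounds together contribute at most $K+1$ to the expected regret.

**One round.** On $\mathcal E$, if $t>K$ and $I_t=i_t$, then Eq. (3) gives
$$r_{i^*}(t-1)\le\widehat r_{i^*,t}(t-1)+\beta_{i^*,t}\le\widehat r_{I_t,t}(t-1)+\beta_{I_t,t}\le r_{I_t}(t-1)+2\beta_{I_t,t}.$$
Since $r_i(t-1)-r_i(n)\le c_ih_i(n)$ for all $i$ and $n$,
$$r_{i^*}(t-1)-r_{I_t}(N_{I_t,t})\le\ell_t:=2\beta_{I_t,t}+c_{I_t}h_{I_t}(N_{I_t,t}).\tag{6}$$

**Summation.** We have $B_n\le2M_JA_n/\sqrt n$, so AM–GM yields, for $n\le T$,
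$$\max\{2A_n,2\sqrt{B_n}\}\le2A_n+M_J/\sqrt n\le\Lambda/\sqrt n.$$
Group the rounds by model and use concavity with $\sum_iN_{i,T+1}=T$:
$$\sum_{t>K}N_{I_t,t}^{-1/2}\le2\sum_i\sqrt{N_{i,T+1}}\le2\sqrt{KT},$$
$$\sum_{t>K}c_{I_t}h_{I_t}(N_{I_t,t})\le\sum_iG_{f_i}(N_{i,T+1})\le KC\,G_{\max}(T/K).$$
The remaining parts of $2\sum_{t>K}\beta_{I_t,t}$ are exactly the last two terms of $\Gamma(T)$. Thus every selection sequence that starts with one pull of each model satisfies
$$\sum_{t>K}\ell_t\le U:=4\Lambda\sqrt{KT}+\Gamma(T).\tag{7}$$
GAP-UCB has $I_t=i_t$ for all $t>K$, so its regret is at most $K+1+\mathbb EU$. Finally, $K\le\sqrt{KT}$ gives the stated order. $\square$

## C ARBITRARY SATURATION LIBRARIES

Only Lemma B.1 needs a new proof. We use the maximal form of Hoeffding's inequality (Lattimore & Szepesvári, 2020, Theorem 9.2). It states that the partial sums $S_k$ of independent $\sigma$-sub-Gaussian variables satisfy
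$$\Pr\Big(\max_{k\le L}S_k\ge z\Big)\le e^{-z^2/(2L\sigma^2)}\qquad(z>0).$$

*Proof of Lemma B.1 in general.* For $n=1$, the claim holds because $f'(0)=f(0)=0$. Let $n\ge2$. Split $\{0,\dots,n-1\}$ into the nonempty blocks
$$P_j=\{s<n:2^j\le s+1<2^{j+1}\},\qquad 0\le j<J,$$
where $2^J\le2n$. Let $Z_j\ge0$ be the largest sum of $-\eta_s$ over an initial segment of $P_j$, the empty segment included.

The variables $Y_j=\exp\big(2^{-j}Z_j^2/(4\sigma^2)\big)$ are independent. The maximal inequality gives $\Pr(Y_j\ge y)\le y^{-2}$ for $y>1$, so $\mathbb EY_j\le2$ and $\mathbb E\prod_jY_j\le2n$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_j2^{-j}Z_j^2\le4\sigma^2\log(4n/\delta)\le nA^2/2.$$

Since $b$ is non-increasing, $2^{j-1}b_{2^j-1}^2\le\sum_{s=2^{j-1}}^{2^j-1}b_s^2$ for $j\ge1$. Including the term $j=0$ gives
$$\sum_j2^jb_{2^j-1}^2\le2n\|b\|^2.$$

Let $h'$ be any shape in the library. By Eq. (5), its restriction to $P_j$ is a nonnegative combination of indicators of initial segments, with total weight $h'(2^j-1)\le b_{2^j-1}$. Cauchy–Schwarz and the last two displays give
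$$-\langle\eta,h'\rangle\le\frac1n\sum_jb_{2^j-1}Z_j\le A\|b\|.$$

Now apply Eq. (4) to the three fixed sequences $\mathbf 1$, $-\mathbf 1$ and $h$. This adds at most $3\delta/(4n)\le\delta/2$ to the failure probability. On the resulting event, every $f'\in\mathcal F$ satisfies
$$\langle\eta,f'-f\rangle\le\tfrac A2|c'-c|+\tfrac A2c\|b\|+Ac'\|b\|\le\tfrac34A\big(|c'-c|+u\big).\qquad\square$$

## D PROOFS OF THE CONSEQUENCES

### D.1 Proof of Corollary 3.5

Since $e^{-as}\le(1+as)^{-1}\le\max\{1,1/a\}(1+s)^{-1}$, there is a library constant $\kappa$ with $b_s\le\kappa(1+s)^{-\alpha}$. We may therefore take
$$G_{\max}(x)=\int_0^x(1+y)^{-\alpha}\,dy,\qquad C=2\kappa c_{\max}.$$
The first and third terms of $\Gamma(T)$ then total $O(K(1+\log(T/K))+\log T)$ if $\alpha=1$, and $O(K^\alpha T^{1-\alpha})$ if $\alpha<1$.

For the middle term and $n\le T$, we have $u_n=O(\sqrt{\log T}\,n^{-1/2})$ if $\alpha\ge1/2$, and $u_n=O(n^{-\alpha})$ otherwise. Grouping by model as in Appendix B.3 gives
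$$\sum_{t>K}N_{I_t,t}^{-\gamma}\le\frac{K^\gamma T^{1-\gamma}}{1-\gamma}\qquad(0<\gamma<1).$$
The middle term is thus $O(\sqrt{KT\log T})$ or $O(K^\alpha T^{1-\alpha})$, respectively. Substituting into Theorem 3.3 completes the proof. $\square$

### D.2 Proof of Theorem 4.1

Let $S$ and $D$ be the sets of funded and deficit rounds. On $\mathcal E$, Eqs. (6) and (7) bound the regret over $S$ by $U$, since every $\ell_t$ is nonnegative. Each deficit round costs at most one, so
$$R_{\text{iGAP-UCB}}(T)\le K+1+\mathbb EU+\mathbb E|D|.\tag{8}$$

For $t\in S$, write $i=I_t=i_t$ and $n=N_{i,t}$. Monotonicity of the fitted curves and Eq. (3) give
$$\widehat r_{j_t,t}(N_{j_t,t})\le\widehat r_{j_t,t}(t-1)\le\widehat r_{i,t}(t-1)+\beta_{i,t}\le\widehat r_{i,t}(n)+c_{\max}b_n+\beta_{i,t}.$$
Because $c_{\max}b_n\le u_n\le\beta_{i,t}$, we obtain $0\le q_t\le2\beta_{i,t}\le\ell_t$. Hence $\sum_{t\in S}q_t\le U$.

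All fitted rewards lie in $[0,1+c_{\max}]$. A deficit round must collect the full fee $p$, since otherwise $p_t=\widehat r_{j_t,t}(N_{j_t,t})\ge q_t$ and the round would be funded. If $D$ is nonempty, let $\tau$ be its last round. The budget recursion and $W_{\tau-1}+p_\tau<q_\tau$ give
$$p|D|\le\sum_{t=K+1}^{\tau}p_t=W_{\tau-1}+p_\tau+\sum_{t\in S,\ t<\tau}q_t<q_\tau+U\le1+c_{\max}+U.$$
The resulting bound on $|D|$ also holds when $D$ is empty. Substituting it into Eq. (8) proves the theorem. $\square$
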